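# Clipping Squares the Error: The Optimal Balance between Action Gap and Convergence in Advantage Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage learning (AL) enlarges the action gap in order to resist estimation errors, and as a result it is slow to abandon a wrong action. Zhang, Gan and Tan proposed clipping the advantage term to balance these effects. We determine the best possible balance for synchronous updates with zero-mean errors, and show that clipping attains it while AL cannot.

Let $H$ be the horizon, $\sigma$ the error level and $\theta$ the scale of the enlarged gaps. AL incurs a cumulative loss of order $H\theta$ when recovering from a wrong action, and a persistent loss of order at least $H\sigma/\sqrt\theta$. For large $\theta/\sigma$, a saturating clip keeps the recovery cost at essentially $H\theta$ and lowers the persistent loss to its square, $\tilde O(H^2\sigma^2/\theta)$. This holds on every finite MDP, with no assumption on its true action gaps. We prove matching lower bounds for every order-preserving gap penalty.

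Consequently, over $K$ iterations in an environment with $L$ stationary segments, clipping achieves regret of order $\sqrt{LK}$ without restarts, whereas every tuning of AL suffers $L^{1/3}K^{2/3}$. Clipping also finds an $\epsilon$-optimal policy with a table stored only to precision about $\sqrt\epsilon$.

## 1 Introduction

Regularization makes value-based reinforcement learning (RL) more tolerant of errors, largely because it averages them over iterations (Vieillard et al. 2020a). Advantage learning (Baird 1999; Bellemare et al. 2016) is the simplest example. It subtracts from each Bellman backup a fraction of the amount by which the action currently trails the greedy one. Evidence then accumulates in the *action gap*, and one noisy backup can no longer reverse the greedy choice.

Zhang, Gan and Tan (2022) drew attention to the cost. If the greedy action is wrong, the accumulated gap must be worn down before the policy can improve. They argued that a large gap need not be enlarged further, introduced clipped AL, and supported it with experiments. Their theory places the clipped gap between those of the Bellman operator and AL. But AL with a smaller coefficient also has an intermediate gap, and their performance bound contains no estimation errors. Two questions therefore remain. Does clipping achieve anything that retuning AL cannot? And what is the best balance between robustness and speed that a gap-increasing operator can reach?

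We answer both. The key observation is that averaging errors over $\kappa$ iterations requires a gap of order only $\sqrt\kappa$, the size of the accumulated noise. AL builds gaps of order $\kappa$, and the excess only delays recovery. Capping the advantage term at the noise scale removes the excess and keeps the averaging. We prove this for arbitrary finite MDPs and arbitrary initial gaps. We then show that no order-preserving penalty does better in its dependence on the gap size, the error level or the horizon, up to logarithms.

Our upper bound concerns the *saturating* clip, which holds the advantage term at its threshold. The original rule resets the term to zero, and Section 5.1 explains why the difference matters.

## 2 Related Work

One line of research asks why large gaps help. Farahmand (2011) showed that the loss of a greedy policy is of higher order in the estimation error when the MDP has few small gaps. Our bound is quadratic in the error without such a hypothesis. Bellemare et al. (2016) proved convergence of a family of gap-increasing operators in the absence of errors. Error averaging for unclipped operators was established by Azar, Gómez and Kappen (2012), Kozuno, Uchibe and Doya (2017) and Vieillard et al. (2020a), and was sharpened to minimax sample bounds by Kozuno et al. (2022). Kozuno, Uchibe and Doya also pointed out that longer averaging prolongs the effect of old errors.

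A second line bounds the advantage term. The saturating clip is not new: it is the zero-temperature form of the log-policy clipping in Munchausen DQN (Vieillard et al. 2020b). The closest analysis is by Iwaki (2025), who proves asymptotic convergence for bounded advantage terms and extends the performance bound of Zhang, Gan and Tan. That bound also omits estimation errors. We know of no earlier result separating a clipped operator from optimally tuned AL.

With a single state, capping accumulated evidence is a classical idea. It appears in change detection (Page 1954), finite-memory testing (Hellman and Cover 1970) and tracking the best expert (Herbster and Warmuth 1998). Linear forgetting is also known to be suboptimal in forecasting (Baby and Wang 2019). In non-stationary RL, Wei and Luo (2021) and Gerogiannis, Huang and Veeravalli (2026) use tests and restarts. They address the harder online problem with exploration, so their results are not comparable with ours. We ask what one fixed operator on one table can do.

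## 3 Preliminaries

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm. The symbols $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithms, including those of $|\mathcal S||\mathcal A|$.

### 3.1 Bellman Operator

For a table $Q$, write $V(s)=\max_aQ(s,a)$. The Bellman operator $\mathcal TQ=r+\gamma PV$ has fixed point $Q^*$. Let $\Delta=V^*-Q^*\ge0$ be the true action gaps. Every deterministic stationary policy satisfies

$$V^*-V^\pi=(I-\gamma P_\pi)^{-1}\Delta_\pi,\qquad \Delta_\pi(s)=\Delta(s,\pi(s)).\tag{1}$$

### 3.2 Advantage Learning

We study operators of the form

$$\mathcal T_\psi Q(s,a)=\mathcal TQ(s,a)-\psi\big(V(s)-Q(s,a)\big).$$

At a fixed point, a learned gap $g$ corresponds to the true gap $g-\psi(g)$. This motivates two definitions.

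**Definition 1 (order-preserving).** A penalty $\psi$ is *order-preserving* if $0\le\psi(g)\le g$ for all $g\ge0$ and $g-\psi(g)$ is nondecreasing.

**Definition 2 (gap scale).** The *gap scale* of $\psi$ is $\Theta(\psi)=\sup\{g:g-\psi(g)\le1/2\}$.

Thus $\Theta$ is the learned gap that represents a true gap of $1/2$. The main examples are as follows.

- The Bellman operator has $\psi=0$ and $\Theta=1/2$.
- AL has $\psi(g)=\alpha g$ and $\Theta=\kappa/2$, where $\kappa=1/(1-\alpha)$.
- The rule of Zhang, Gan and Tan is $\psi(g)=\alpha g\,\mathbb I[g\le\theta]$. They let the threshold $\theta$ vary with $V(s)$; here it is held fixed.

The iteration with errors is

$$Q_k=\mathcal T_\psi Q_{k-1}+\xi_k,\qquad k=1,\dots,K.$$

Let $\pi_k$ be any deterministic greedy policy of $Q_k$, and let $\ell_k=V^*-V^{\pi_k}$ be its loss.

We say the errors have *level* $\sigma$ if each $\xi_k(s,a)$, given the past, has mean zero and is sub-Gaussian with variance proxy $\sigma^2$. Different entries may be arbitrarily dependent. For example, backups from $n$ sampled transitions have level $H/(2\sqrt n)$ when $0\le V_0\le H$. Unbiased random rounding to a grid of width $q$ has level $q/2$.

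## 4 Performance Loss of AL

We first quantify the two costs of unclipped AL (proof in Appendix A.1).

**Theorem 1.** *Consider AL with $\alpha\in[0,1)$ and gap scale $\Theta$, and let $\sigma\in(0,1]$.*

*(a) For every $0<g<\Theta$, there are a one-state MDP and a table $Q_0$ with $V_0=V^*$ such that, without errors, $\sum_{k\ge1}\ell_k\ge H(2g/3-1)$.*

*(b) There is a one-state MDP with i.i.d. errors of level $\sigma$ such that, from $Q_0=0$,*

$$\mathbb E\,\ell_k\ge\frac{H\sigma}{14\sqrt\Theta}\qquad\text{for every }k\ge1.$$

We call the quantity in (a) the *recovery cost* and the one in (b) the *persistent loss*. To halve the second bound, AL must quadruple the first.

**Two-Action Loop.** Both parts use one state with two actions whose rewards differ by $d$. Extend $\psi$ to an odd function. The lead $G_k=Q_k(1)-Q_k(2)$ obeys

$$G_k=\psi(G_{k-1})+d+\xi_k(1)-\xi_k(2),\tag{2}$$

and a wrong greedy action loses $H|d|$. Under AL, the lead settles near $\kappa d$ and fluctuates by about $\sigma\sqrt\kappa$. A large $\kappa$ is needed to resolve a small $d$, but it then gives a large $d$ far more lead than is useful.

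A heuristic suggests the remedy. Suppose the lead accumulated freely between walls at $\pm\theta$. It would have the wrong sign with probability about $e^{-c|d|\theta/\sigma^2}$, so only differences $|d|\lesssim\sigma^2/\theta$ would be confused. The next section proves a bound of this order for general MDPs.

## 5 Saturated Advantage Learning

### 5.1 Methods

The *saturated AL* operator is

$$\mathcal T_{\rm sat}Q(s,a)=\mathcal TQ(s,a)-\alpha\min\{V(s)-Q(s,a),\,\theta\}.$$

Its penalty is order-preserving, with gap scale at most $\theta+1/2$.

Our guarantee is deterministic under one condition on the errors. Put $N_m=\sum_{i=0}^{m-1}\alpha^i$, and suppose that

$$\Big\|\sum_{j=t+1}^k\alpha^{k-j}\xi_j\Big\|\le\nu\sqrt{N_{k-t}}\qquad\text{for all }0\le t<k\le K.\tag{3}$$

For errors of level $\sigma$, each entry of this sum is sub-Gaussian with variance proxy at most $\sigma^2N_{k-t}$. By a union bound, (3) holds with probability at least $1-\delta$ for

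$$\nu=\sigma\sqrt{2\log(2|\mathcal S||\mathcal A|K^2/\delta)}.\tag{4}$$

The following is our main result (proof in Appendix A.2).

**Theorem 2.** *Let $\nu>0$ and $\theta\ge2^{13}H^3\nu$. Run saturated AL with $\alpha=1-1/\kappa$, where $\kappa=(\theta/(16H\nu))^2$, from any table $Q_0$. Set*

$$D=\max(V^*-V_0)-\min(V^*-V_0),\qquad \Lambda=\log\frac{4H(D+\theta)}{\nu}.$$

*If (3) holds, then the following are true.*

*(a) For $2\kappa\Lambda\le k\le K$,*

$$\|\ell_k\|\le\frac{CH^2\nu^2}{\theta}.$$

*(b) For $CH^2\Lambda^2\le k\le K$,*

$$\|\ell_k\|\le C\Big(\frac{H\theta}{k}+\frac{H^4\nu^2}{\theta}\Big).$$

*(c) For every state $s$ and every $n\le K$,*

$$\sum_{k=1}^n\ell_k(s)\le C\Lambda^2(H\theta+H^2)+n\,\frac{CH^2\nu^2}{\theta}.$$

Neither the true gaps nor the initial gaps enter these bounds. The persistent loss in (a) is $O(H\nu/\sqrt\kappa)$. By Theorem 1(b), AL with the same $\alpha$ does no better, apart from a logarithm. Yet the recovery cost has fallen from order $H\kappa$ to order $H^2\nu\sqrt\kappa$. This gives a precise form to the intuition of Zhang, Gan and Tan: the part of the advantage term beyond the noise scale is unnecessary.

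Condition (3) also tolerates bias. Adding an arbitrary error of size $\nu'/\sqrt\kappa$ at each step increases $\nu$ by at most $\nu'$.

The theorem does not follow by treating the clip as an error in the bounds for unclipped AL. The clipped amounts all have the same sign and can stay of constant size forever. Instead, we show that an action cannot go from clipped to greedy unless its state accumulates a value deficit of order $\theta$. Each state has a deficit budget of order $H\theta$. A doubling argument over time scales then shows that such reversals must become slow, so the actions that are currently greedy have had their errors averaged over long windows.

Saturation is important for (a). Consider the resetting rule on the two-action loop, with $d=\sigma$ and an $\mathcal N(0,\sigma^2)$ error on one action. Whenever the lead exceeds $\theta$, the next lead has law $\mathcal N(\sigma,\sigma^2)$. The policy then loses $H\sigma$ with probability above $0.15$, however large $\theta$ is.

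### 5.2 The Optimal Balance between Action Gap and Convergence

No other order-preserving penalty improves on Theorem 2 (proof in Appendix A.3).

**Theorem 3.** *Let $\gamma\in[1/2,1)$ and $\sigma\in(0,1]$, and let $\psi$ be any order-preserving penalty.*

*(a) Theorem 1(a) holds for $\mathcal T_\psi$ with $\Theta=\Theta(\psi)$.*

*(b) There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. For every finite $\theta\ge\max\{\Theta(\psi),C_\gamma\sigma\}$, there are a three-state, two-action MDP, a state $s$, and i.i.d. error vectors of level $\sigma$ such that, from $Q_0=0$,*

$$\mathbb E\,\ell_k(s)\ge\frac{cH^2\sigma^2}{\theta}\qquad\text{for every }k\ge1.$$

Table 1 collects the results. In the regime of large gaps, the best attainable balance is

$$\text{recovery cost}\times\text{persistent loss}\;\asymp\;H^3\sigma^2,$$

up to logarithms. For AL, the same product grows at least like $\sqrt\theta$.

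| Operator | Recovery cost | Persistent loss |
|---|---|---|
| AL | $\Omega(H\theta)$ | $\Omega(H\sigma/\sqrt\theta)$ |
| Saturated AL | $\tilde O(H\theta)$ | $\tilde O(H^2\sigma^2/\theta)$ |
| Any order-preserving penalty | $\Omega(H\theta)$ | $\Omega(H^2\sigma^2/\theta)$ |

*Table 1: Worst-case costs at gap scale $\theta$, for $\theta\ge H$ and sufficiently large $\theta/\sigma$.*

## 6 Applications

### 6.1 Changing Environments

A changing environment combines both costs in one objective. Let iteration $k$ use the Bellman operator of an MDP $\mathcal M_k$. The sequence is fixed in advance and consists of at most $L$ constant segments. Rewards and transitions may change arbitrarily between segments, and the changes are not announced. Starting from $Q_0=0$, the *regret* at state $s$ is $\sum_{k\le K}\ell_k(s)$, with $\ell_k$ evaluated in $\mathcal M_k$.

**Theorem 4.** *Let $\gamma\in[1/2,1)$, $\sigma\in(0,1]$ and $L\ge2$. Let $K/L$ be sufficiently large in terms of $\gamma$ and $\sigma$. Under errors of level $\sigma$, the worst-case expected regret is:*

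*(a) $\tilde O(H^{3/2}\sigma\sqrt{LK})$ for suitably tuned saturated AL;*

*(b) $\Omega(H^{3/2}\sigma\sqrt{LK})$ for every order-preserving penalty;*

*(c) $\Omega(H\sigma^{2/3}L^{1/3}K^{2/3})$ for the update $Q_k=(1-\eta)Q_{k-1}+\eta(\mathcal T_{\rm AL}Q_{k-1}+\xi_k)$, for every $\alpha\in[0,1]$ and $\eta\in(0,1]$;*

*(d) $\Omega(H\sigma\sqrt{LK})$ for every algorithm that observes one noisy Bellman backup of a table of its choice per iteration.*

The proof is in Appendix A.4. Parts (a) and (c) separate clipping polynomially from AL and from constant-step Q-learning. By (d), no use of memory, change detection or restarts improves the dependence on $\sigma$, $L$ and $K$ beyond logarithms.

### 6.2 Low-Precision Tables

Enlarging the gaps also enlarges the range of numbers that must be stored. Saturated AL keeps this range bounded while its loss is quadratic in the precision. Suppose each backup is computed exactly and is then stored by unbiased random rounding to a grid.

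**Corollary 1.** *Let $\epsilon\le c/H^3$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, saturated AL has an $\epsilon$-optimal greedy policy after $\tilde O(H/\epsilon)$ iterations, using*

$$\tfrac12\log_2\frac{H^3}{\epsilon}+O\Big(\log\log\frac{|\mathcal S||\mathcal A|H}{\epsilon\delta}\Big)$$

*bits per table entry.*

The proof is in Appendix A.5. Storing values to accuracy $\epsilon$ takes $\log_2(H/\epsilon)$ bits, which is asymptotically twice as many as $\epsilon\to0$.

## 7 Conclusion

Clipping improves the order of the trade-off between robustness and convergence. At a given gap scale, saturation squares the persistent loss of AL at essentially the same recovery cost, and no order-preserving penalty does better.

The results assume synchronous updates, errors that average out, and a threshold large relative to the noise. We have not optimized the constants, and the tuning in Theorem 4 uses $\sigma$ and $K/L$. Two questions remain open: whether an unrestricted algorithm can gain the factor $\sqrt H$ between parts (a) and (d) of Theorem 4, and what time-averaged loss the resetting rule achieves.

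## References

- Azar, M. G.; Gómez, V.; and Kappen, H. J. 2012. Dynamic policy programming. *JMLR* 13.
- Baby, D.; and Wang, Y.-X. 2019. Online forecasting of total-variation-bounded sequences. *NeurIPS*.
- Baird, L. C. 1999. *Reinforcement Learning through Gradient Descent*. Ph.D. thesis, Carnegie Mellon University.
- Bellemare, M. G.; Ostrovski, G.; Guez, A.; Thomas, P. S.; and Munos, R. 2016. Increasing the action gap: New operators for reinforcement learning. *AAAI*.
- Farahmand, A.-m. 2011. Action-gap phenomenon in reinforcement learning. *NeurIPS*.
- Gerogiannis, A.; Huang, Y.-H.; and Veeravalli, V. V. 2026. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684.
- Hellman, M. E.; and Cover, T. M. 1970. Learning with finite memory. *Ann. Math. Statist.* 41.
- Herbster, M.; and Warmuth, M. K. 1998. Tracking the best expert. *Machine Learning* 32.
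- Iwaki, R. 2025. Mirror descent actor critic via bounded advantage learning. arXiv:2502.03854.
- Kozuno, T.; Uchibe, E.; and Doya, K. 2017. Unifying value iteration, advantage learning, and dynamic policy programming. arXiv:1710.10866.
- Kozuno, T.; et al. 2022. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.
- Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
- Page, E. S. 1954. Continuous inspection schemes. *Biometrika* 41.
- Vieillard, N.; Kozuno, T.; Scherrer, B.; Pietquin, O.; Munos, R.; and Geist, M. 2020a. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
- Vieillard, N.; Pietquin, O.; and Geist, M. 2020b. Munchausen reinforcement learning. *NeurIPS*.
- Wei, C.-Y.; and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
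- Zhang, Z.; Gan, Y.; and Tan, X. 2022. Robust action gap increasing with clipped advantage learning. *AAAI*. arXiv:2203.11677.

# Supplementary Material

## A Theorem Proofs

### A.1 Proof of Theorem 1

We prove the recovery bound for all order-preserving penalties, together with a version used in Theorem 4.

**Lemma 1.** *Let $\psi$ be order-preserving with gap scale $\Theta$. Consider the two-action loop with rewards $1$ and $0$ and no errors.*

*(a) If the better action initially trails by $g\in(0,\Theta)$, the cumulative loss is at least $H(2g/3-1)$.*

*(b) If $3\le g<\Theta-1$ and $4gL\le K$, then from $Q_0=0$ some schedule of $L-1$ reward swaps causes regret at least $(L-1)Hg/3$.*

*Proof.* By monotonicity, $x-1/2\le\psi(x)\le x$ for $0\le x<\Theta$. Let $G$ be the lead of the better action. By (2), one step increases $G$ by an amount in $[1,3/2]$ if $-\Theta<G<0$, and by an amount in $[1/2,1]$ if $0\le G<\Theta$.

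From $G_0=-g$, the lead is therefore negative for all $k<2g/3$. Each such iteration loses $H$, which proves (a).

For (b), swap the rewards whenever the lead of the better action first exceeds $g$, until $L-1$ swaps have been made. At a swap, this lead lies in $(g,g+1]$. Erasing it takes at most $g+2$ steps, and building the opposite lead takes at most $2g+1$ more. Each phase thus lasts at most $4g$ steps, so $L$ phases fit. By (a), each swap costs at least $H(2g/3-1)\ge Hg/3$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 1(a), after adding a constant to $Q_0$ so that $V_0=V^*$.

For (b), use rewards $d=\sigma/\sqrt{2\kappa}$ and $0$, with i.i.d. $\mathcal N(0,\sigma^2)$ errors on the first action. By (2), $G_k$ is Gaussian with mean $dN_k$ and variance

$$\sigma^2\sum_{i<k}\alpha^{2i}\ge\sigma^2N_k/2.$$

Since $N_k\le\kappa$, the mean is at most one standard deviation. Hence $\Pr(G_k<0)>0.15$. On this event the loss is $Hd=H\sigma/(2\sqrt\Theta)$. ∎

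### A.2 Proof of Theorem 2

Fix an error sequence satisfying (3). All time indices below are at most $K$. Adding a constant $x$ to $Q_0$ adds $\gamma^kx$ to $Q_k$ and changes no gap or greedy policy. We may therefore assume $0\le V^*-V_0\le D$. Put

$$e_k=V^*-V_k,\qquad g_k=V_k-Q_k,\qquad \rho_m=\nu/\sqrt{N_m},$$

$$M=H\nu\sqrt\kappa=\theta/16,\qquad R=4H(D+\theta),\qquad k_0=\lceil H\Lambda\rceil.$$

We will use the following facts:

- $\kappa\ge2^{18}H^4$;
- $\gamma^{k_0}R\le\nu\le M$;
- $\alpha^m\ge1/2$ and $N_m\ge m/2$ whenever $m\le\kappa/2$.

The iteration reads

$$e_k+g_k=\Delta+\gamma Pe_{k-1}+\alpha\min\{g_{k-1},\theta\}-\xi_k.\tag{5}$$

For $-1\le t\le k$, define the deficit over the *window* $(t,k)$ by

$$W(t,k)=\sum_{j=t+1}^k\alpha^{k-j}e_j.$$

For $t<k$, let $\bar W(t,k)=W(t,k)/N_{k-t}$. Windows concatenate according to

$$W(t,k)=\alpha^{k-u}W(t,u)+W(u,k),\qquad t\le u\le k.\tag{6}$$

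As in the error-averaging analyses cited in Section 2, we sum (5) with geometric weights. For $0\le t<k$, this gives

$$W(t,k)+g_k+U(t,k)=\alpha^{k-t}\min\{g_t,\theta\}+N_{k-t}\Delta+\gamma PW(t-1,k-1)-Z(t,k),\tag{7}$$

where

$$U(t,k)=\sum_{t<j<k}\alpha^{k-j}(g_j-\theta)^+,\qquad Z(t,k)=\sum_{j=t+1}^k\alpha^{k-j}\xi_j.$$

By (3), $\|Z(t,k)\|\le\nu\sqrt\kappa=(1-\gamma)M$.

Call a window $(t,k)$ *clean* if $U(t,k)(s,\pi_k(s))=0$ for every $s$. In words, no action of $\pi_k$ was clipped strictly inside the window. Windows of length one are always clean.

**Lemma 2 (deficit bounds).**

*(a) All $k$ satisfy $e_k\ge-H\nu$, and all windows satisfy $W(t,k)\ge-M$.*

*(b) If $t\ge0$, $0<k-t\le\kappa/2$ and $W(t,k)\le\theta/4$, then $(t,k)$ is clean.*

*(c) All windows satisfy $\|W(t,k)\|\le R$. Moreover, $W(t,k)\le2H\theta$ if $t\ge k_0$, and $W(t,k)\le3M$ if $k\ge\kappa\Lambda$.*

*Proof.* (a) Evaluating (5) at a greedy action gives $e_k\ge\gamma\min e_{k-1}-\nu$. Since $e_0\ge0$, the first claim follows.

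We prove the second by induction on $k$. It holds for $k\le0$ and for empty windows. Since $W(-1,k)\ge W(0,k)$, we may assume $0\le t<k$. Fix $s$ and let $a=\pi_k(s)$, so that $g_k(s,a)=0$.

If $U(t,k)(s,a)=0$, then (7) gives $W(t,k)(s)\ge-\gamma M-(1-\gamma)M=-M$.

Otherwise, let $u$ be the last index with $t<u<k$ and $g_u(s,a)>\theta$. Applying (7) to $(u,k)$ gives $W(u,k)(s)\ge\alpha^{k-u}\theta-M$. By (6) and the induction hypothesis,

$$W(t,k)(s)\ge\alpha^{k-u}(\theta-M)-M\ge-M.\tag{8}$$

(b) If the window were not clean, the first inequality of (8) would give $W(t,k)(s)\ge15M/2-M>\theta/4$ at some state.

(c) Evaluating (7) at an optimal action gives, for $0\le t<k$,

$$\max W(t,k)\le\alpha^{k-t}\theta+\gamma\max W(t-1,k-1)+(1-\gamma)M.\tag{9}$$

Let $w_k=\max W(-1,k)$. Taking $t=0$ and adding $\alpha^ke_0$ yields

$$w_k\le\alpha^k(D+\theta)+\gamma w_{k-1}+(1-\gamma)M,\qquad w_0\le D.$$

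Since $\kappa\ge2H$, we have $\gamma/\alpha\le1-1/(2H)$. Induction then gives

$$w_k\le\alpha^kR/2+M.\tag{10}$$

Applying (9) $t+1$ times and then (10), we obtain

$$W(t,k)\le H\theta+M+\gamma^{t+1}R/2.$$

The right side is always at most $R$, and is at most $2H\theta$ when $t\ge k_0$. Together with (a), this proves the first two claims.

If $k\ge\kappa\Lambda$, then $\alpha^kR\le\nu$, so $w_k\le2M$. By (6) and (a), $W(t,k)=W(-1,k)-\alpha^{k-t}W(-1,t)\le3M$. ∎

The next lemma says that the average deficit can barely increase after a clean window, and that it controls the policy loss. For windows of length one and no errors, part (a) is the near-monotonicity argument of Bellemare et al. (2016).

**Lemma 3 (clean windows).** *Let $1\le m\le\kappa/2$ and $T\ge m$ be integers. Suppose $(k-m,k)$ is clean for all $k\ge T$.*

*(a) For $k\ge T+k_0$ and $n\ge1$,*

$$\bar W(k,k+n)\le\bar W(k-m,k)+2H(\rho_m+\rho_n).$$

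*(b) If $m=1$, then $\ell_k\le e_k+4H^2\nu$ for $k>T+k_0$.*

*(c) Suppose also that $m\ge H$ and that $W(k-m,k)\le\theta/4$ for all $k\ge T$. Then for $k>T+k_0$,*

$$\ell_k\le\bar W(k-m,k)+b_m\le\frac{3\theta}{m},\qquad\text{where } b_m=\frac{2H\nu}{\sqrt m}+\frac{H\theta}{m^2}+\frac{10H^2\nu}{m}.$$

*Proof.* Fix $k\ge T$ and write $\pi=\pi_k$. The gap $g_k$ vanishes at the actions of $\pi$. Evaluate (7) at these actions, first on the clean window $(k-m,k)$ and then on $(k,k+n)$:

$$\bar W(k-m,k)\ge\Delta_\pi+\gamma P_\pi\bar W(k-m-1,k-1)-\rho_m,\tag{11}$$

$$\bar W(k,k+n)\le\Delta_\pi+\gamma P_\pi\bar W(k-1,k+n-1)+\rho_n.$$

Subtracting, we see that $y_k=\max[\bar W(k,k+n)-\bar W(k-m,k)]$ satisfies

$$y_k\le\gamma y_{k-1}+\rho_m+\rho_n.$$

Iterate this $k_0$ times. By Lemma 2(c), the remaining initial term is at most $\gamma^{k_0}R(1/N_m+1/N_n)\le\rho_m+\rho_n$. This proves (a).

Now let $k>T+k_0$, and write $x=\bar W(k-m,k)$ and $x'=\bar W(k-m-1,k-1)$. Inequality (11) says that

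$$\Delta_\pi\le(I-\gamma P_\pi)x+\gamma P_\pi(x-x')+\rho_m.$$

By (1),

$$\ell_k\le x+H\rho_m+H\|(x-x')^+\|\,\gamma.\tag{12}$$

Part (a), at time $k-1$ with $n=1$, gives

$$e_k\le x'+4H\nu.\tag{13}$$

If $m=1$, then $x=e_k$. Hence (12) and (13) give $\ell_k\le e_k+H\nu+4\gamma H^2\nu\le e_k+4H^2\nu$, which is (b).

For (c), summation by parts shows that

$$N_m(x-x')=\sum_{i=0}^{m-1}\alpha^i(e_{k-i}-e_{k-i-1})$$

equals $e_k$ minus a convex combination of $e_{k-1},\dots,e_{k-m}$. By Lemma 2(a), it is at most $e_k+H\nu$. Since $x'\le\theta/(2m)$, inequality (13) yields

$$x-x'\le\frac2m\Big(\frac\theta{2m}+5H\nu\Big).$$

Substituting into (12) proves the first inequality of (c). The second follows from $x\le\theta/(2m)$ and $mb_m\le2M+\theta+10H^2\nu\le2\theta$. ∎

It remains to show that long clean windows appear early. Let $J=\lceil64H\rceil$, and let $m_*$ be the largest power of two not exceeding $\kappa/(16J^2)$.

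**Lemma 4 (doubling).** *For each $m=2^i\le m_*$, define $T_m=(i+1)k_0+(2J+1)m$. Then $W(k-m,k)\le\theta/8$ for all $k\ge T_m$.*

*Proof.* We use induction on $i$. First, windows of length $m$ are clean when they end at or after a time $T'$. For $m=1$, take $T'=1$. For $m>1$, take $T'=T_{m/2}+m/2$. Indeed, the induction hypothesis and (6) give $W(k-m,k)\le\theta/4$ for $k\ge T'$, so Lemma 2(b) applies. In both cases, $T_m\ge T'+k_0+Jm$.

Lemma 3(a) with $n=m$ now gives

$$W(u,u+m)\le W(u-m,u)+4H\nu\sqrt m\qquad\text{for }u\ge T'+k_0.\tag{14}$$

Suppose that $W(k-m,k)(s)>\theta/8$ for some $s$ and some $k\ge T_m$. By the choice of $m_*$, we have $4JH\nu\sqrt m\le M=\theta/16$. Applying (14) backward in time shows that each of the $J$ consecutive windows of length $m$ making up $(k-Jm,k)$ has deficit above $\theta/16$ at $s$. Since $Jm\le\kappa/2$, equation (6) gives

$$W(k-Jm,k)(s)>\frac J2\cdot\frac\theta{16}\ge2H\theta.$$

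This contradicts Lemma 2(c), because $k-Jm\ge k_0$. ∎

*Proof of Theorem 2.* **(a)** Take $m=\lfloor\kappa/2\rfloor$ and $T=\lceil\kappa\Lambda\rceil$. By Lemma 2(b) and (c), the hypotheses of Lemma 3(c) hold. Since $2\kappa\Lambda>T+k_0$, every $k\ge2\kappa\Lambda$ satisfies

$$\|\ell_k\|\le9\theta/\kappa=2304\,H^2\nu^2/\theta.$$

**(b)** Let $m_0$ be the least power of two that is at least $H$. The lower bound on $\kappa$ ensures $m_0\le m_*$. Put

$$k_1=(\log_2m_*+2)k_0,\qquad t_m=k_1+3Jm.$$

Since $\log\kappa=O(\Lambda)$, we have $k_1=O(H\Lambda^2)$ and $t_{m_0}=O(H^2\Lambda^2)$. Also $t_m\ge T_m+k_0$. Thus Lemmas 4, 2(b) and 3(c) give, for every power of two $m\in[m_0,m_*]$,

$$\ell_k\le\bar W(k-m,k)+b_m\le3\theta/m\qquad\text{for }k>t_m.\tag{15}$$

For $k>2t_{m_0}$, choose the largest such $m$ with $t_m<k$. Then either $m\ge k/(12J)$, or $m=m_*\ge c\kappa/H^2$. In both cases, (15) gives (b).

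**(c)** Part (a) handles all $k\ge2\kappa\Lambda$. For $k_0\le t<v\le2\kappa\Lambda$, Lemma 2(c) gives

$$\sum_{k=t+1}^ve_k=W(t,v)+\frac1\kappa\sum_{k=t+1}^{v-1}W(t,k)\le6\Lambda H\theta.\tag{16}$$

The same bound holds for $\sum_{k=t+1}^v\bar W(k-m,k)$ when $t\ge k_0+m$, since this sum is a convex combination of shifted sums of the form (16).

Split the iterations $k<2\kappa\Lambda$ into four ranges, truncating each range where necessary.

1. For $k\le k_0+1$, use $\ell_k\le H$. The total is $O(H^2\Lambda)$.

2. For $k_0+1<k\le t_{m_0}$, use Lemma 3(b) with $T=1$, and (16). The total is at most $6\Lambda H\theta+4H^2\nu\,t_{m_0}=O(\Lambda^2H\theta)$.

3. For $t_m<k\le t_{2m}$ with $m_0\le m<m_*$, use (15) and (16). The total is at most $6\Lambda H\theta+3Jmb_m=O(\Lambda H\theta)$. There are $O(\Lambda)$ such values of $m$.

4. For $t_{m_*}<k<2\kappa\Lambda$, the total is at most $6\Lambda H\theta+2\kappa\Lambda b_{m_*}$. Since $m_*\ge c\kappa/H^2$ and $\kappa\ge H^4$,
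$$\kappa b_{m_*}\le C\big(H^2\nu\sqrt\kappa+H^5\theta/\kappa+H^4\nu\big)=O(H\theta).$$

Adding these contributions proves (c). ∎

### A.3 Proof of Theorem 3

Part (a) is Lemma 1(a). For (b), we show that an operator with gap scale at most $\theta$ forgets its preference within $O(\theta^2/(H\sigma)^2)$ iterations.

**The instance.** There are three states $s,u,v$. At $s$, both rewards are zero, and the two actions lead to $u$ and to $v$ respectively. The states $u$ and $v$ are absorbing, with rewards $1/2+\sigma d$ and $1/2$ under either action. We set

$$\vartheta=\theta/\sigma,\qquad n=2\lceil C_1\vartheta^2/H^2\rceil,\qquad d=\frac1{20\sqrt n},$$

where $C_1$ is an absolute constant chosen in Step 2. Below, "large $\vartheta$" means large in terms of $\gamma$ alone.

Let $\zeta_k,\zeta_k'$ be independent, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Both entries at $u$ receive the error $\sigma\zeta_k$. The first entry at $s$ receives $\sigma\zeta_k'$, and all other errors are zero. These errors have level $\sigma$.

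Define

$$G_k=\frac{Q_k(s,1)-Q_k(s,2)}\sigma,\qquad Y_k=\frac{V_k(u)-V_k(v)}\sigma,$$

and let $\phi$ be the odd extension of $x\mapsto\psi(\sigma x)/\sigma$. Then $G_0=Y_0=0$ and

$$G_k=\phi(G_{k-1})+\gamma Y_{k-1}+\zeta_k',\qquad Y_k=\gamma Y_{k-1}+d+\zeta_k.\tag{17}$$

We use only two properties of $\phi$. First, $\phi(x)$ lies between $0$ and $x$. Second, $|\phi(x)|\le|x|-1/2$ when $|x|>\vartheta$, because $\theta\ge\Theta(\psi)$ and $\sigma\le1$.

Always $|Y_k|\le2H$. So the input $\gamma Y_{k-1}+\zeta_k'$ is bounded in absolute value by $b=2H+1$, and any step that changes the sign of $G$ ends with $|G|\le b$. Summing the recursion for $Y$ gives

$$\Big|\sum_{i=t+1}^k(\gamma Y_{i-1}+\zeta_i')-(X_k-X_t)-\gamma Hd\,(k-t)\Big|\le4H^2,\tag{18}$$

where $X_k=\sum_{i\le k}(\gamma H\zeta_i+\zeta_i')$. This is a symmetric random walk whose steps are bounded by $2H$ and have variance $\tau^2\ge cH^2$.

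Call (17) with $d$ replaced by $0$ the *neutral chain*. Its transition law is invariant under $(G,Y)\mapsto(-G,-Y)$.

**Step 1: the lead stays bounded.** We claim that $\Pr(|G_t|>2\vartheta)\le0.01$ for every $t$, when $\vartheta$ is large.

Take $\vartheta$ large enough that $b+4H^2\le\vartheta/2$ and $Hd\le1/4$. If $|G_t|>2\vartheta$, let $t-j-1$ be the last earlier time with $|G|\le\vartheta$. Then $|G_{t-j}|\le\vartheta+b$, and $G$ keeps its sign from time $t-j$ to time $t$. By the second property of $\phi$ and (18),

$$|G_t|\le\vartheta+b-j/2+|X_t-X_{t-j}|+j/4+4H^2.$$

Hence $|X_t-X_{t-j}|\ge\vartheta/2+j/4$ for some $j\ge1$. By Hoeffding's inequality, this has probability at most

$$2\sum_{j\ge1}\exp\Big(-\frac{4\vartheta+j}{128H^2}\Big),$$

which is below $0.01$ for large $\vartheta$.

**Step 2: the neutral chain returns to a fixed set.** Let $\mathcal C=\{|G|\le b,\ |Y|\le2H\}$.

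The walk $X$ stays above $-x$ for $j$ steps with probability at most $6(x+2H)/(\tau\sqrt j)$. To see this, put $y=\tau\sqrt j$ and assume $x+2H\le y$, since otherwise the bound is trivial. Stop the walk when it leaves $(-x,y)$. By optional stopping, it exits upward with probability at most $(x+2H)/y$, and its mean exit time is at most $5(x+2H)y/\tau^2$. Markov's inequality gives the claim.

While $G>b$, we have $\phi(G)\le G$, and the chain cannot jump over $\mathcal C$. By (18) and symmetry, the neutral chain started with $|G|=x$ therefore satisfies

$$\Pr(\text{it avoids }\mathcal C\text{ for }j\text{ steps})\le\frac{C(x+H^2)}{H\sqrt j}.\tag{19}$$

Choose $C_1$ so that this is at most $0.01$ whenever $j=n/2$, $x\le2\vartheta$ and $\vartheta\ge H^2$.

**Step 3: the neutral chain forgets its sign.** Let $\mu$ be the uniform law on $[-1/4,1/4]^2$. We claim that there are $j_0$ and $p>0$, depending only on $\gamma$, such that from every point of $\mathcal C$ the law after $j_0$ steps dominates $p\mu$.

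Require $|\zeta|\le1/(16H)$ at every step but the last. After a number of steps depending only on $\gamma$, we have $|Y|\le1/8$, and this bound persists. Meanwhile $|G|$ has grown by at most $b$ per step.

From then on, also require $|\zeta'|\in[1/4,3/8]$, with $\zeta'$ negative if $G\ge0$ and positive otherwise. Each such step replaces $|G|$ by at most $\max\{|G|-1/8,\,1/2\}$. After a further fixed number of steps, $|G|\le1/2$. Each of these requirements has conditional probability bounded below in terms of $\gamma$.

One final unrestricted step has density at least $f(7/8)f(3/8)>0$ throughout $[-1/4,1/4]^2$. This proves the claim.

Now apply the splitting construction of Nummelin (1978). On reaching $\mathcal C$, run a trial of $j_0$ steps. With probability $p$ it succeeds, and its endpoint then has law $\mu$ independently of the history before the trial. After a failure, $|G|\le(j_0+1)b$, and we wait for the next visit to $\mathcal C$.

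The number of trials is geometric, and (19) bounds the tails of the waiting times in terms of $\gamma$ alone. Hence, for large $\vartheta$, a success occurs within $n/2$ steps of first reaching $\mathcal C$ with probability at least $0.99$.

After a success, the law of $G$ is symmetric and has no atom at zero. Combining this with Step 2, the neutral chain started with $|G|\le2\vartheta$ has $G<0$ after $n$ steps with probability at least $0.49$.

**Step 4: restoring the drift.** The actual chain is the neutral chain with each $\zeta_k$ shifted by $d$. We have

$$\int\Big(\sqrt{f(x)}-\sqrt{f(x-d)}\Big)^2dx\le d^2\int\Big(\big(\sqrt f\,\big)'\Big)^2dx=\frac{\pi^2d^2}4.$$

Squared Hellinger distance is subadditive over products. So, from a common starting point and over at most $n$ steps, the two chains are within total variation distance $\pi d\sqrt n/2<0.08$.

For $1\le k\le n$, compare the chains from $(0,0)$. Symmetry gives $\Pr(G_k<0)\ge0.42$. For $k>n$, compare them from the state at time $k-n$. Steps 1 and 3 give

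$$\Pr(G_k<0)\ge0.99\,(0.49-0.08)>0.4.$$

When $G_k<0$, the loss at $s$ is $\gamma H\sigma d\ge cH^2\sigma^2/\theta$. ∎

### A.4 Proof of Theorem 4

The previously greedy action is never penalized, so every operator $\mathcal T_\psi$ satisfies

$$\gamma\min V_{k-1}-\|\xi_k\|\le V_k\le1+\gamma\max V_{k-1}+\|\xi_k\|.\tag{20}$$

**(a)** Take $\nu$ from (4) with $\delta=1/K$, set $\theta=\nu\sqrt{HK/L}$, and choose $\alpha$ as in Theorem 2. The condition on $\theta$ holds once $K/L\ge2^{26}H^5$.

On the event (3), inequality (20) gives $-H\nu\le V_k\le H+H\nu$. Every segment therefore starts with $D\le2H(1+\nu)$, and its errors satisfy (3). Summing Theorem 2(c) over the segments bounds the regret by

$$\tilde O\big(LH\theta+LH^2+KH^2\nu^2/\theta\big)=\tilde O\big(H^{3/2}\sigma\sqrt{LK}+LH^2\big).$$

The complementary event contributes at most $H$ in expectation. For $K/L\ge H/\sigma^2$, the first term dominates.

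**(b)** Let $\theta=\sigma\sqrt{HK/L}$. If $\Theta(\psi)\le\theta$, the stationary instance of Theorem 3(b) has expected regret at least $cKH^2\sigma^2/\theta$. Otherwise, Lemma 1(b) applies with $g=\theta/2$ for large $K/L$, and gives regret at least $cLH\theta$. Both quantities are of order $H^{3/2}\sigma\sqrt{LK}$.

**(c)** On the two-action loop, $G_k/\eta$ follows the AL recursion with coefficient $1-\eta(1-\alpha)$. It therefore suffices to treat $\eta=1$.

Let $\kappa_0=(\sigma K/L)^{2/3}$. If $\kappa\le\kappa_0$, Theorem 1(b) gives expected regret at least $cKH\sigma/\sqrt{\kappa_0}$. If $\kappa>\kappa_0$, including the case $\alpha=1$, Lemma 1(b) with $g=\kappa_0/4$ gives regret at least $cLH\kappa_0$. Both quantities are of order $H\sigma^{2/3}L^{1/3}K^{2/3}$.

**(d)** Use the two-action loop with $L$ segments of length $n=\lfloor K/L\rfloor$, extending the last segment if necessary. In each segment, the rewards are $1/2\pm d$ and $1/2$, with a fresh uniform sign and $d=\sigma/(2\sqrt n)$. Put i.i.d. $\mathcal N(0,\sigma^2)$ errors on the first action.

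A backup reveals only one noisy observation of the unknown reward. Over at most $n$ observations, the Kullback–Leibler divergence between the two signs is at most $1/2$. By Pinsker's inequality, the algorithm picks the wrong action with probability at least $1/4$ at each of these iterations. Its expected regret is thus at least $LnHd/4\ge cH\sigma\sqrt{LK}$, and some fixed sign sequence attains this bound. ∎

### A.5 Proof of Corollary 1

Take $Q_0=0$, $\theta=H$ and $\nu=\sqrt{\epsilon/(2304H)}$. Then $D\le H$, and the condition $\theta\ge2^{13}H^3\nu$ holds for $\epsilon\le c/H^3$. Also $\kappa=9H/\epsilon$. Set

$$K=\big\lceil2\kappa\log(8H^2/\nu)\big\rceil,\qquad q=\frac{2\nu}{\sqrt{2\log(2|\mathcal S||\mathcal A|K^2/\delta)}}.$$

Unbiased rounding to $q\mathbb Z$ has level $q/2$, so (3) holds with probability at least $1-\delta$. Since $K\ge2\kappa\Lambda$, the explicit bound in the proof of Theorem 2(a) gives $\|\ell_K\|\le\epsilon$.

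Every rounding error is at most $q\le1$ in absolute value. By (20), $-Hq\le V_k\le H+Hq$. The penalty is at most $H$, so all table entries lie in $[-2H,2H]$. Each entry therefore needs at most $\lceil\log_2(4H/q+1)\rceil$ bits, which is the stated bound. ∎
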